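# Heterogeneous Overdispersed Count Data Regressions without a Dispersion Model: An Arcsine Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the mean coefficients of a heterogeneous negative binomial regression can be estimated when the dispersion regression is dropped altogether. Every observation has its own unknown dispersion, and only an unidentified fraction of the observations is assumed to be moderately dispersed. We show that the estimating functions for a mean $\mu$ that are unbiased at every dispersion form a space of dimension $\lfloor 2\mu\rfloor+1$. It has a nonzero bounded member exactly when $\mu>1/2$. Let $\mu_-$ be the smallest permitted mean. Under restricted eigenvalue conditions, if $\mu_->1/2$, a single $\ell_1$-penalized estimator attains the rate $\sqrt{s\log p/n}$ of known dispersions. If $\mu_-\le1/2$, the minimax rate is $(s\log p/n)^{(2/\pi)\arcsin\sqrt{\mu_-}+o(1)}$.

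## 1 Introduction

Counts in genomics, ecology and health economics are often recorded together with more covariates than observations, and they usually vary more than a Poisson law allows. The penalized negative binomial regression (NBR) is a standard tool for such data. Its oracle inequalities were developed for a common dispersion parameter by Xie and Xiao (2020) and Zhang and Jia (2022).

The dispersion may also change from one observation to the next. Li, Wei and Lei (2021) add a second sparse regression for it and penalize both coefficient vectors. In their simulations, ignoring the heterogeneity multiplies the squared error of the mean coefficients by about five to ten. Huang (2026) models the dispersion by a neural network. Both theories need a correct model for the dispersion, with values in a compact interval. This raises a question: *is the second regression needed in order to estimate the first?*

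Existing methods do not settle it. The Poisson score is unbiased at every dispersion (Gourieroux, Monfort and Trognon, 1984), but its variance is driven by the most dispersed observations. The bounded scores of Aeberhard, Cantoni and Heritier (2014) contain a correction that depends on the dispersion. For Gaussian data the question goes back to Neyman and Scott (1948), and near-optimal rates are now known when only an unknown subset of the variances is bounded (Liang and Yuan, 2020; Compton and Valiant, 2024; Compton and Schramm, 2026). Those results use the symmetry of the noise, which makes every bounded odd score unbiased. Counts have no such symmetry.

In this paper we answer the question, and the answer depends on the size of the counts. We first find all estimating functions that are unbiased at every dispersion. One of them gives a Lasso with the known-dispersion rate when the means stay above $1/2$. Below $1/2$ no estimator attains that rate, and we determine the exact minimax exponent. To our knowledge these results are new even without covariates.

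Two earlier ideas are close to ours. For gamma responses, Kobayashi and Watanabe (2020) show that weighting the score by a function of the deviance preserves unbiasedness. Our first theorem says that only a finite-dimensional space of these weights survives Poisson sampling. In lossy population recovery, Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017) continue a generating function beyond the unit disc, and the latter find a transition at erasure probability $1/2$. Our upper bound uses the same mechanism. Our lower bound needs a different construction, because all components of each least favourable mixture must share one mean parameter.

Section 2 defines the model and the estimator, and Section 3 states the main results. Section 4 gives numerical values and Section 5 concludes. The proofs are in the Appendix.

## 2 Single $\ell_1$-penalized NBR

### 2.1 Count data regressions with unmodelled dispersions

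Let $P_{\mu,k}$ be the negative binomial law with mean $\mu$ and variance $\mu+\mu^2/k$, so that
$$
\mathrm E(1-z)^Y=(1+\mu z/k)^{-k},\qquad |1-z|<1. \tag{2.1}
$$
We write $P_{\mu,0}=\delta_0$ for its total variation limit as $k\downarrow0$. We observe independent responses
$$
Y_i\sim P_{\mu_i,k_i},\qquad \mu_i=\exp(X_i^\top\theta^*),\qquad i\in[n].
$$
The design $\mathrm X\in\mathbb R^{n\times p}$ is fixed, with $|X_{ij}|\le1$. Fix $0<\mu_-<\mu_+<\infty$ and $\tau\in(0,1)$, and put
$$
\Theta=\{\theta:\mu_-\le e^{X_i^\top\theta}\le\mu_+\text{ for all }i\},\qquad
\mathcal K=\big\{k\in[0,\infty)^n:\#\{i:k_i\ge1\}\ge\tau n\big\}.
$$
Let $\Theta_s$ be the set of $s$-sparse vectors in $\Theta$. The class $\mathcal K$ is the count version of the subset-of-signals model of Liang and Yuan (2020). It contains the dispersions $k_i=\exp(X_i^\top\theta^{(2)})$ of Li, Wei and Lei (2021) whenever $\tau n$ of these exponents are nonnegative, however dense or large $\theta^{(2)}$ is.

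We measure the difficulty of the problem by
$$
R_n=\inf\Big\{t:\text{ some }\widehat\theta\text{ has }\sup_{\theta^*\in\Theta_s,\ k\in\mathcal K}\mathrm P(\|\widehat\theta-\theta^*\|_2>t)\le0.1\Big\}.
$$
By continuity in total variation, excluding the value $k_i=0$ does not change $R_n$. Throughout,
$$
r=\sqrt{\frac{s\log(2p)}n}\le1,\qquad \omega=\frac4\pi\arcsin\sqrt{\mu_-\wedge\tfrac12}\in(0,1].
$$

### 2.2 Heterogeneous NBR via a thinning loss

Keep each of $y$ counted events independently with probability $z$. Exactly $j$ of them survive with probability $g_j(z,y)=\binom yjz^j(1-z)^{y-j}$. Differentiating (2.1) gives
$$
\mathrm E\,g_1(z,Y)=\mu z(1+\mu z/k)^{-k-1}. \tag{2.2}
$$
For every $k>0$, the right side is maximized over $z>0$ at $z=1/\mu$. This suggests the loss
$$
\gamma(\eta,y)=-g_1(e^{-\eta},y)=-ye^{-\eta}(1-e^{-\eta})^{y-1}. \tag{2.3}
$$
Identity (2.2) holds for all complex $z$ with $|1-z|<1$. We can therefore use (2.3) whenever $\mu_->1/2$, even though $e^{-\eta}$ may exceed one.

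If $\mu_-\le1/2$, we reach the point $z=1/\mu_-$ by analytic continuation. Put $z(\zeta)=1/\sin^2(\pi\zeta/4)$, so that $z(\omega)=1/\mu_-$. Fix $\varepsilon\in(0,\omega)$, let $N=\log(1/r)$, and use instead
$$
\gamma(\eta,y)=-\frac1{2\pi i}\int_{1+\varepsilon-i\infty}^{1+\varepsilon+i\infty}\frac{e^{N(\zeta-\omega)+(\zeta-\omega)^2}}{\zeta-\omega}\;g_1\big(\mu_-e^{-\eta}z(\zeta),y\big)\,d\zeta. \tag{2.4}
$$
For each $y$ this is a real polynomial in $e^{-\eta}$.

In both cases the estimator $\widehat\theta$ is any stationary point over $\Theta$ of
$$
\frac1n\sum_{i=1}^n\gamma(X_i^\top\theta,Y_i)+\lambda\|\theta\|_1. \tag{2.5}
$$
Here *stationary* means that the directional derivative towards every point of $\Theta$ is nonnegative. The objective is not convex, but a global minimizer is not required. No dispersion is estimated.

## 3 Main results

### 3.1 Dispersion-free estimating functions

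Write $y^{(m)}=y(y-1)\cdots(y-m+1)$, and for integers $m\ge0$ define
$$
\psi_m(y)=y^{(m+1)}(1-m/\mu)^{y-m-1}-\mu\,y^{(m)}(1-m/\mu)^{y-m}.
$$
A term is zero when its falling factorial is zero, and $0^0=1$. Thus $\psi_0=y-\mu$ is the Poisson score, and $\psi_1$ is proportional to the derivative of (2.3) at $\eta=\log\mu$.

**Theorem 3.1.** *Fix $\mu>0$. The functions $\psi:\mathbb N_0\to\mathbb R$ that are integrable with mean zero under $P_{\mu,k}$ for every $k>0$ form a vector space with basis $\psi_0,\dots,\psi_{\lfloor2\mu\rfloor}$. This space has a nonzero bounded member if and only if $\mu>1/2$.*

Below $1/2$, the Poisson score is therefore the only dispersion-free moment condition. One more appears each time the mean increases by $1/2$.

### 3.2 $\ell_2$-estimation error oracle inequalities under RE conditions

Since the informative rows are unknown, we impose the restricted eigenvalue (RE) condition on every large set of rows. We also use an upper restricted isometry constant. Assume that, for some $\kappa,\sigma>0$,
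$$
\frac1n\sum_{i\in I}(X_i^\top v)^2\ge\kappa^2\|v\|_2^2\quad\text{if }|I|\ge\tau n\text{ and }\|v\|_1\le5\sqrt s\|v\|_2, \tag{3.1}
$$
$$
\|\mathrm Xv\|_1\le\sigma n\|v\|_2\quad\text{if }v\text{ is }s\text{-sparse}. \tag{3.2}
$$
For an intercept and independent uniform covariates, these hold with constant $\kappa,\sigma$ with probability $1-O(r)$; see Remark A.1.

**Theorem 3.2.** *Assume (3.1) and (3.2). If $\mu_->1/2$, use the loss (2.3) and put $\bar r=r$. Otherwise use (2.4) and put $\bar r=r^{\omega-\varepsilon}$. There are $C_0,C$, depending only on $\mu_-,\mu_+,\varepsilon$, such that the following holds for $\lambda=C_0(1+\sigma)\bar r/\sqrt s$. For all $\theta^*\in\Theta_s$ and $k\in\mathcal K$, with probability at least $1-(2p)^{-4}$, every stationary point of (2.5) satisfies*
$$
\|\widehat\theta-\theta^*\|_2\le\frac{C(1+\sigma)}{\kappa^2}\,\bar r .
$$

**Remark 3.1.** The Poisson and constant-dispersion likelihood estimators are not uniformly consistent over $\mathcal K$. Without covariates both estimate $\mu$ by the sample mean. This tends to $\tau\mu$ when a fraction $\tau$ of the $k_i$ equal one and the others tend to zero fast enough.

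### 3.3 Minimax lower bounds

**Theorem 3.3.** *Suppose that the first column of $\mathrm X$ is the intercept. Fix $\nu\in(0,1)$. Assume $s\log(2p)\le n^{1-\nu}$, and either $2\le s\le p^{1-\nu}$ or $s=p=1$. Then:*

1. *There is $c=c(\mu_-,\mu_+,\nu)>0$ such that $R_n\ge cr$ for all large $n$.*
2. *If $\mu_-<1/2$, then for every $\varepsilon>0$ we have $R_n\ge r^{\omega+\varepsilon}/2$ for all large $n$.*
3. *If $\mu_-=1/2$ and $s=p=1$, then $\sqrt n\,R_n\to\infty$.*

Theorems 3.2 and 3.3 together give the arcsine law.

**Corollary 3.1.** *Under the conditions of both theorems, with $\kappa$ and $\sigma$ fixed and $n\to\infty$,*
$$
R_n\asymp\sqrt{\frac{s\log(2p)}n}\quad\text{if }\mu_->\tfrac12,\qquad\quad
R_n=\Big(\frac{s\log(2p)}n\Big)^{\frac2\pi\arcsin\sqrt{\mu_-}+o(1)}\quad\text{if }\mu_-\le\tfrac12 .
$$
*Without covariates, the rate $n^{-1/2}$ is attainable if and only if $\mu_->1/2$.*

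**Remark 3.2.** The slower rate is due entirely to not knowing the dispersions. If they are known, the rate $r$ is attainable for every $\mu_-$; see Remark A.2. The exponent does not depend on $\tau$, so the loss occurs even when 99% of the observations have $k_i\ge1$.

**Remark 3.3.** The lower bound rests on an exact identity (Lemma A.4). A negative binomial law with mean $\mu e^{-t}$ is a mixture of the laws $P_{\mu,k}$ and, with total weight $O(t)$, of binomial laws with mean $\mu$. The binomials are the members $k=-1,-2,\dots$ of the same analytic family. The exponent $\omega$ measures the cost of imitating $k=-1$ by positive values of $k$.

## 4 Numerical studies

The values in this section come from closed formulas for the model without covariates. No simulation is involved. Table 1 shows the exponent of $1/n$ in Corollary 3.1.

*Table 1: The minimax exponent.*

| $\mu_-$ | 0.01 | 0.05 | 0.1 | 0.25 | 0.4 | $\ge0.5$ |
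|---|---|---|---|---|---|---|
| $\omega/2$ | 0.064 | 0.144 | 0.205 | 1/3 | 0.436 | 1/2 |

Next let $\mu=1$, with half of the $k_i$ equal to $10$ and half equal to $k'$. The derivative of (2.3) at the truth is $\mathbf 1\{y=1\}-2\cdot\mathbf 1\{y=2\}$. It has variance $3(1+1/k)^{-k-1}$, and the expected second derivative is $(1+1/k)^{-k-2}$. Table 2 compares the sandwich variances. The thinning loss is stable as $k'\downarrow0$, but it is less efficient than the sample mean under mild heterogeneity.

*Table 2: Asymptotic variances for $\log\mu$.*

| $k'$ | Known dispersions | Sample mean | Thinning loss |
|---|---|---|---|
| 0.1 | 2.00 | 6.05 | 24.0 |
| 0.01 | 2.18 | 51.05 | 21.3 |
| 0.001 | 2.20 | 501.05 | 20.8 |

## 5 Conclusion and future study

The dispersion regression can be dropped at no cost in rate when the means stay above $1/2$. For rarer events, dropping it costs a power of the sample size, given by an arcsine law.

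Several questions remain. We have not determined the factor hidden in the $o(1)$, and our estimator needs the bounds $\mu_\pm$. Combining the functions $\psi_m$ with estimated weights should improve the constants in Table 2. Finally, our lower bound concerns unstructured dispersions and does not apply when a log-linear dispersion model is known to hold. It would be useful to know how little structure restores the rate $r$ below the threshold.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. Let $d(x)=x-1-\log x$, and let $f_{a,b}$ be the gamma density with shape $a$ and rate $b$. With $c_{a,b}=b^ae^{-b}/\Gamma(a)$,
$$
f_{a,b}(x)=\frac{c_{a,b}}x\,e^{-a\,d(x)-(b-a)(x-1)},\qquad P_{\mu a/b,\,a}=\int_0^\infty\mathrm{Poi}(\mu x)f_{a,b}(x)\,dx. \tag{A.1}
$$
Put $B_{\mu,0}=\delta_0$ and, for $m\ge1$, $B_{\mu,m}(y)=\binom my(\mu/m)^y(1-\mu/m)^{m-y}$. This is a binomial law if $m\ge\mu$, and a finitely supported signed measure otherwise.

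**Lemma A.1.** *Fix $\mu>0$.*

*(i) There are functions $q\mapsto p_q(y)$, analytic in the unit disc, such that $p_q=P_{\mu,k}$ at $q=\mu/(\mu+k)$ for $k>0$, and $p_q=B_{\mu,m}$ at $q_m=-\mu/(m-\mu)$ for integers $m>2\mu$. For $|q|\le\rho<1$,*
$$
|p_q(y)|\le e^{2\mu}\rho^y\prod_{j=0}^{y-1}\frac{j+2\mu/\rho}{j+1}. \tag{A.2}
$$

*(ii) For $0<x<1$, the weights $\pi_m(x)=(1-x)(mxe^{-x})^m/m!$, $m\ge0$, sum to one, and*
$$
\mathrm{Poi}(\mu x)=\sum_{m\ge0}\pi_m(x)B_{\mu,m}.
$$

*Proof.* (i) Substitute $k=\mu(1-q)/q$ in the negative binomial mass function:
$$
p_q(y)=\exp\Big\{\mu\frac{(1-q)\log(1-q)}q\Big\}\,\frac1{y!}\prod_{j=0}^{y-1}\big(\mu(1-q)+jq\big).
$$
The fraction in the exponent equals $-1+\sum_{j\ge1}q^j/(j(j+1))$, so it is analytic and bounded by $2$. This gives (A.2). At $q_m$ we have $k=-m$ and $1-q=m/(m-\mu)$, and the formula becomes $B_{\mu,m}(y)$.

(ii) We use the classical Abel–Jensen series (Jensen, 1902):
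$$
\sum_{j\ge0}\frac{(j+u)^j}{j!}(xe^{-x})^j=\frac{e^{ux}}{1-x},\qquad u\in\mathbb R,\ 0<x<1 .
$$
Taking $u=0$ gives $\sum_m\pi_m(x)=1$. Taking $m=y+j$ and $u=y-\mu$ gives
$$
\sum_m\pi_m(x)B_{\mu,m}(y)=(1-x)\frac{(\mu xe^{-x})^y}{y!}\cdot\frac{e^{(y-\mu)x}}{1-x}=\frac{(\mu x)^ye^{-\mu x}}{y!}.\qquad\square
$$

**The proof of Theorem 3.1.** Let $\tilde\psi(x)$ be the mean of $\psi$ under $\mathrm{Poi}(\mu x)$. Under this law $\mathrm E[Y^{(j)}a^{Y-j}]=(\mu x)^je^{\mu x(a-1)}$, so
$$
\tilde\psi_m(x)=\mu^{m+1}(x-1)(xe^{-x})^m. \tag{A.3}
$$
Hence the $\psi_m$ are linearly independent. If $m\le2\mu$, then $|1-m/\mu|\le1$, so $\psi_m$ grows at most polynomially. By (A.1), $\tilde\psi_mf_{k,k}$ is a constant multiple of the derivative of $(xe^{-x})^{m+k}$. Its integral vanishes, so $\psi_m$ has mean zero under $P_{\mu,k}$.

Conversely, suppose that $\psi$ is integrable with mean zero under $P_{\mu,k}$ for almost every $k>0$. Since $P_{\mu,k}(y)^{1/y}\to\mu/(\mu+k)$, letting $k\downarrow0$ gives $\limsup_y|\psi(y)|^{1/y}\le1$. The product in (A.2) grows at most polynomially, so $\sum_y\psi(y)p_q(y)$ is analytic in the unit disc. It vanishes almost everywhere on $(0,1)$, and hence identically. Thus $\psi$ has mean zero under $B_{\mu,m}$ for every $m>2\mu$.

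Now sum $\psi$ against the identity in Lemma A.1(ii). Fubini's theorem applies because all but finitely many $B_{\mu,m}$ are nonnegative. We find that $\tilde\psi$ is, on $(0,1)$, a linear combination of the $\pi_m$ with $m\le2\mu$. Each $\pi_m$ is a multiple of $\tilde\psi_m$ by (A.3). Since $e^{\mu x}\tilde\psi(x)$ is a power series whose coefficients determine $\psi$, the function $\psi$ lies in the stated span.

If $\mu>1/2$, then $|1-1/\mu|<1$ and $\psi_1$ is bounded. If $\mu<1/2$, the space is spanned by $y-\mu$. If $\mu=1/2$, it is spanned by $y-1/2$ and $(-1)^y(y^2-y/2)$. In the last two cases every nonzero member satisfies $|\psi(y)|\ge cy$ for large $y$. $\square$

The next lemma collects what we need about the losses. Dots denote derivatives in $\eta$. Put
$$
H_k(u)=u(1-u)(1+u/k)^{-k-2}\quad(k>0),\qquad H_0=0 .
$$

**Lemma A.2.** *In the setting of Theorem 3.2 there is $A=C\bar r/r$ such that, for $e^\eta,\mu\in[\mu_-,\mu_+]$, $y\in\mathbb N_0$, $k\ge0$ and $Y\sim P_{\mu,k}$,*
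$$
|\dot\gamma(\eta,y)|\vee|\ddot\gamma(\eta,y)|\le A,\qquad |\mathrm E\dot\gamma(\eta,Y)-H_k(\mu e^{-\eta})|\le Ar .
$$

*Proof.* For $M\ge1$ let $S_M=\{z\ne0:|z|\le M(1-|1-z|)\}$. This set is stable under multiplication by $t\in(0,1]$, since $1-|1-tz|\ge t(1-|1-z|)$. On $S_M$ we have $|g_j(z,y)|\le M^jg_j(1-|1-z|,y)\le M^j$. Also
$$
z\partial_zg_1=g_1-2g_2,\qquad(z\partial_z)^2g_1=g_1-6g_2+6g_3,
$$
so both are bounded by $13M^3$ on $S_M$. Differentiating (2.2) gives $\mathrm E[z\partial_zg_1(z,Y)]=H_k(\mu z)$ there.

If $\mu_->1/2$, then $(0,1/\mu_-]\subset S_M$ for some $M$. The lemma follows, with zero bias.

Let $\mu_-\le1/2$. Write $\pi\zeta/2=a+ib$ and $w=1/z(\zeta)$, so that
$$
2w=1-\cos a\cosh b+i\sin a\sinh b,\qquad|w|\le\cosh b .
$$
On the line $\operatorname{Re}\zeta=1+\varepsilon$ we get
$$
1-|1-z|^2=|z|^2(2\operatorname{Re}w-1)\ge|z|\sin(\pi\varepsilon/2).
$$
Thus $z(\zeta)$, and hence $\mu_-e^{-\eta}z(\zeta)$, lies in $S_M$ with $M=2/\sin(\pi\varepsilon/2)$. Both derivatives of (2.4) are therefore bounded by $Ce^{N(1+\varepsilon-\omega)}=C\bar r/r$, and
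$$
\mathrm E\dot\gamma(\eta,Y)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1+\varepsilon}\frac{e^{N(\zeta-\omega)+(\zeta-\omega)^2}}{\zeta-\omega}\,H_k\big(\mu\mu_-e^{-\eta}z(\zeta)\big)\,d\zeta. \tag{A.4}
$$

On the strip $\varepsilon\le\operatorname{Re}\zeta\le1+\varepsilon$, the function $w$ avoids $(-\infty,0]$. As $|b|\to\infty$, we have $|w|\to\infty$ and $|\arg w|\to\pi-a$ uniformly. So the argument $u$ of $H_k$ in (A.4) satisfies $|u|\le C$ and $|\arg u|\le\pi-c$ on the whole strip, for some $c\in(0,\pi/2)$. For such $u$ we have $|1+tu|\ge\sin c$ for all $t\ge0$, and so
$$
|k\log(1+u/k)|=\Big|\int_0^1\frac{u\,dt}{1+tu/k}\Big|\le\frac{|u|}{\sin c}.
$$
Hence $H_k(u)$ is analytic in $\zeta$ and bounded on the strip, uniformly in $k$. Move the contour in (A.4) to $\operatorname{Re}\zeta=\varepsilon$. The pole at $\omega$ contributes $H_k(\mu e^{-\eta})$, and the remaining integral is at most $Ce^{-N(\omega-\varepsilon)}=C\bar r$ in modulus. $\square$

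Like Li, Wei and Lei (2021), we control the noise through a stochastic Lipschitz condition. We apply it to the gradient in order to cover all stationary points, as in Loh and Wainwright (2015) and Mei, Bai and Montanari (2018). For $\theta^*+v\in\Theta$, put
$$
F_i(t)=t\,\dot\gamma(X_i^\top\theta^*+t,Y_i),\qquad Z(v)=\frac1n\sum_i\big\{F_i(X_i^\top v)-\mathrm EF_i(X_i^\top v)\big\}.
$$
Note that $|X_i^\top v|\le D:=\log(\mu_+/\mu_-)$.

**Lemma A.3.** *With probability at least $1-(2p)^{-4}$, we have $|Z(v)|\le CAr\|v\|_1/\sqrt s$ for all $v\in\Theta-\theta^*$.*

*Proof.* Put $e_n=r/\sqrt s$. Suppose that the functions $\phi_i(\cdot,Y_i)$ are $L$-Lipschitz and vanish at zero. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the maximal inequality for $2p$ Rademacher sums give
$$
\mathrm E\sup_{\|v\|_1\le R}\Big|\frac1n\sum_i\{\phi_i(X_i^\top v,Y_i)-\mathrm E\phi_i(X_i^\top v,Y_i)\}\Big|\le4\sqrt2\,LRe_n. \tag{A.5}
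$$
Functions given on an interval are extended continuously by constants.

First let $\|v\|_1\le1$. Write $Z(v)=\sum_jv_jW_j(v)$, where $W_j(v)$ is the centred average of $X_{ij}\dot\gamma(X_i^\top(\theta^*+v),Y_i)$. We have $\mathrm E|W_j(0)|\le A/\sqrt n$, and (A.5) applies to $W_j(v)-W_j(0)$ with $L=A$. So $\mathrm E\sup_v|W_j(v)|\le CAe_n$. Changing one response changes this supremum by at most $2A/n$. McDiarmid's inequality and a union bound give $\max_j\sup_v|W_j(v)|\le CAe_n$, except with probability $(2p)^{-4}/2$.

For larger $v$, let $T_R=\sup_{\|v\|_1\le R}|Z(v)|$. By (A.5) with $L=A(1+D)$, we have $\mathrm ET_R\le CARe_n$. Since $|F_i|\le AD$, McDiarmid's inequality gives
$$
\mathrm P(T_R>\mathrm ET_R+2ADRe_n)\le(2p)^{-2R^2}.
$$
These probabilities sum to less than $(2p)^{-4}/2$ over $R=2,4,8,\dots$. Apply the bound with $R/2<\|v\|_1\le R$. $\square$

**The proof of Theorem 3.2.** Work on the event of Lemma A.3, and put $v=\widehat\theta-\theta^*$. Stationarity in the direction of $\theta^*$ and convexity of the norm give
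$$
\frac1n\sum_iF_i(X_i^\top v)\le\lambda(\|\theta^*\|_1-\|\widehat\theta\|_1)\le\lambda(2\sqrt s\|v\|_2-\|v\|_1).
$$
For $|t|\le D$, we have $tH_k(e^{-t})\ge0$ for every $k$. If $k\ge1$, then $(1+u/k)^{-k-2}\ge e^{-u}(1+u)^{-2}$ for $u>0$, so $tH_k(e^{-t})\ge c_0t^2$ with $c_0=c_0(D)>0$. By Lemma A.2,
$$
\mathrm EF_i(t)\ge c_0t^2\mathbf 1\{k_i\ge1\}-Ar|t| .
$$
Splitting $v$ into blocks of $s$ coordinates in decreasing order of magnitude, (3.2) gives $\|\mathrm Xv\|_1/n\le\sigma(\|v\|_2+\|v\|_1/\sqrt s)$.

Choose $C_0$ so large that $|Z(v)|\le\lambda\|v\|_1/4$ and $Ar\sigma\le\lambda\sqrt s/4$. Combining these bounds,
$$
\frac{c_0}n\sum_{i:k_i\ge1}(X_i^\top v)^2\le\lambda\Big(\frac94\sqrt s\|v\|_2-\frac12\|v\|_1\Big).
$$
The left side is nonnegative, so $\|v\|_1\le5\sqrt s\|v\|_2$. Now (3.1) gives $\|v\|_2\le9\lambda\sqrt s/(4c_0\kappa^2)$. $\square$

**Remark A.1.** Let $X_{i1}=1$, and let the other entries be independent and uniform on $[-1,1]$. For a unit vector $v$, the variable $X_i^\top v$ is log-concave with second moment at least $1/3$. Hence $\mathrm P(|X_i^\top v|\le2\xi)\le\tau/4$ for some $\xi=\xi(\tau)>0$. Inequality (A.5) also holds for independent random rows. Apply it to $\phi(t)=1\wedge(|t|/\xi-1)_+$ with $R=5\sqrt s$. With probability $1-O(r)$, every unit $v$ with $\|v\|_1\le5\sqrt s$ then has $|X_i^\top v|>\xi$ on all but $\tau n/2$ rows. This gives (3.1) with $\kappa^2=\tau\xi^2/2$. Taking $\phi(t)=|t|$ gives (3.2) with $\sigma=2$.

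**Remark A.2.** If the $k_i$ are known, use the loss $e^\eta-y\eta$ on the rows with $k_i\ge1$ and discard the others. Then $\mathrm EF_i(t)\ge\mu_-t^2$ on those rows, and $Z(v)=-n^{-1}\sum_{k_i\ge1}(Y_i-\mu_i)X_i^\top v$. These responses are uniformly sub-exponential, so Bernstein's inequality replaces Lemma A.3. The proof above then gives the rate $r$ for every $\mu_-$.

We turn to the lower bound. The first step is the identity described in Remark 3.3.

**Lemma A.4.** *Let $a>0$, $0<t\le1$, $b=ae^t$ and $\alpha=b-a$. Define*
$$
K_\alpha(u)=\frac{\alpha u^{\alpha+u-1}e^{-u}}{\Gamma(1+\alpha+u)},\qquad M_{a,t}(k)=\frac{c_{a,b}}{c_{k,k}}K_\alpha(k-b)\,\mathbf 1\{k>b\}.
$$
*There are weights $w_m\ge0$ with $\int M_{a,t}+\sum_mw_m=1$ such that, for $0<\mu\le1$,*
$$
P_{\mu e^{-t},a}=\int M_{a,t}(k)P_{\mu,k}\,dk+\sum_{m\ge0}w_mB_{\mu,m}.
$$
*Moreover $\sum_mw_m\le Ct$, uniformly for $a$ in a compact subset of $(0,\infty)$.*

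*Proof.* The function $K_\alpha$ is the Kendall–Ressel density (Kendall, 1957). It satisfies
$$
\int_0^\infty K_\alpha(u)e^{-(\alpha+u)d(x)}\,du=e^{-\alpha(x-1)},\qquad x\ge1;
$$
see Burridge et al. (2014, Proposition 4 with $c=\theta=1$). For $x>0$, let $\hat x\ge1$ solve $d(\hat x)=d(x)$. By (A.1), with $k=a+\alpha+u$,
$$
\int M_{a,t}(k)f_{k,k}(x)\,dk=\frac{c_{a,b}}x\,e^{-a\,d(x)-\alpha(\hat x-1)}=f_{a,b}(x)\,e^{-\alpha(\hat x-x)}.
$$
The remainder $f_{a,b}(x)\{1-e^{-\alpha(\hat x-x)}\}$ is nonnegative and vanishes for $x\ge1$. Let $w_m$ be its integral against $\pi_m(x)$. Mixing $\mathrm{Poi}(\mu x)$ over $x$ and using Lemma A.1(ii) gives the identity.

For $x<1$ we have $\hat x/2\le\hat x-\log\hat x=x-\log x\le1-\log x$. Therefore
$$
\sum_mw_m\le2\alpha\int_0^1(1-\log x)f_{a,b}(x)\,dx\le Ct.\qquad\square
$$

The second step replaces the binomials by signed mixtures of negative binomials. It uses Carleman's classical device of inserting an exponential weight into Cauchy's formula, as (2.4) does.

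**Lemma A.5.** *Let $\mu_-<1/2$ and $\omega<\omega'<1$. There are $t_0>0$, $\rho\in(0,1)$, $0<k_0<k_1<\infty$ and $C$ with the following property. For all $\mu\in[\mu_-,\mu_-e^{t_0}]$, $m\ge1$ and $N\ge0$, some real function $h_m$ supported in $[k_0,k_1]$ satisfies*
$$
|h_m|\le Ce^{N\omega'},\qquad\Big|B_{\mu,m}(y)-\int h_m(k)P_{\mu,k}(y)\,dk\Big|\le Ce^{-N(1-\omega')}\rho^y\quad\text{for all }y .
$$

*Proof.* For small $\beta>0$ put $\rho=1-\beta$, and consider the slit disc $\Omega=\{|q-\beta|<1-2\beta\}\setminus[\beta,\rho)$. With principal branches, define
$$
\Phi(q)=\frac4\pi\arctan\sqrt{\frac{\beta-q}{1-2\beta}} .
$$
The square root maps $\Omega$ onto the right half of the unit disc. Thus $0<\operatorname{Re}\Phi<1$ in $\Omega$, and $\operatorname{Re}\Phi=1$ on the circle except at $q=\rho$. On the upper and lower sides of the slit, $\Phi=\mp i\varphi(q)$ with $\varphi$ real.

The points $q_m$ lie in $[-\mu/(1-\mu),0)$, and
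$$
\frac4\pi\arctan\sqrt{\frac{\mu_-}{1-\mu_-}}=\omega .
$$
We can therefore fix $\beta$ and $t_0$ so small that, for all the $\mu$ and $m$ considered,
$$
2\mu\le\rho,\qquad q_m\in\Omega,\qquad\operatorname{dist}(q_m,\partial\Omega)\ge\beta,\qquad\Phi(q_m)\le\omega' .
$$
By (A.2), $|p_q(y)|\le e\rho^y$ on $\overline\Omega$.

The function $e^{N(\Phi(q_m)-\Phi(q))}p_q(y)$ is bounded and analytic in $\Omega$. It extends continuously to the circle and to each side of the slit, except at $\rho$. Cauchy's formula at $q_m$ gives
$$
B_{\mu,m}(y)=\frac{e^{N\Phi(q_m)}}\pi\int_\beta^\rho\frac{\sin(N\varphi(q))}{q-q_m}\,p_q(y)\,dq+\frac1{2\pi i}\oint_{|q-\beta|=1-2\beta}\frac{e^{N(\Phi(q_m)-\Phi(q))}}{q-q_m}\,p_q(y)\,dq .
$$
The second term is at most $e\beta^{-1}e^{-N(1-\omega')}\rho^y$ in modulus. In the first, substitute $q=\mu/(\mu+k)$. Then $k$ stays in a fixed compact subset of $(0,\infty)$ and the Jacobian is bounded. This defines $h_m$. $\square$

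The third step shows that the positive mixture absorbs the signed correction.

**Lemma A.6.** *Let $\mu_-<1/2$, $\omega<\omega'<1$ and $\tau'\in(0,1)$. There are a law $P_0$ on $\mathbb N_0$ and a constant $C$ with the following property. For every small enough $t\ge0$, some probability measure $Q_t$ on $[0,\infty)$ satisfies $Q_t([1,\infty))\ge\tau'$ and*
$$
\Big|\int P_{\mu_-e^t,k}(y)\,Q_t(dk)-P_0(y)\Big|\le Ct^{1/\omega'}P_0(y)\quad\text{for all }y .
$$

*Proof.* Enlarge the interval in Lemma A.5 so that $k_0\le1$, $k_1\ge2$ and $q_*:=\mu_-/(\mu_-+k_0)>\rho$. Fix $\tau''\in(\tau',1)$, and put
$$
Q_0=\tau''\,\mathrm{Unif}[1,2]+(1-\tau'')\,\mathrm{Unif}[k_0/4,k_1],\qquad P_0=\int P_{\mu_-,a}\,Q_0(da).
$$
For $y\ge1$ we have $\Gamma(a+y)/(\Gamma(a)y!)\ge a/y$. So $P_{\mu_-,a}(y)\ge cq_*^y/(1+y)$ for $a\in[k_0/4,k_0]$, and
$$
P_0(y)\ge c\rho^y. \tag{A.6}
$$

Let $0<t\le t_0\wedge\log2$ and $\mu=\mu_-e^t$. Averaging Lemma A.4 over $a\sim Q_0$ gives
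$$
P_0=\int\bar M(k)P_{\mu,k}\,dk+\sum_{m\ge0}\bar w_mB_{\mu,m},\qquad\sum_m\bar w_m\le Ct .
$$
Since $M_{a,t}$ is supported above $a$, we have $\int_1^\infty\bar M\ge\tau''(1-Ct)$.

We claim that $\bar M\ge c_1>0$ on $[k_0,k_1]$, with $c_1$ independent of $t$. Fix $k$ in this interval, and keep only the values $a=(k-u)e^{-t}$ with $0<u<k_0/2$. They lie in $[k_0/4,k_1]$. For them $b=k-u$ and $\alpha\in[\bar\alpha/2,\bar\alpha]$, where $\bar\alpha=k(1-e^{-t})\le k_1$. The factors $c_{a,b}/c_{k,k}$, $u^ue^{-u}$ and $1/\Gamma(1+\alpha+u)$ are bounded below, as are $|da/du|$ and the density of $Q_0$. Since $u<1$,
$$
\bar M(k)\ge c\int_0^{k_0/2}\bar\alpha u^{\bar\alpha-1}\,du=c\,(k_0/2)^{\bar\alpha}\ge c\,(k_0/2)^{k_1}=:c_1 .
$$

Let $h=\sum_{m\ge1}\bar w_mh_m$, so that $|h|\le C_1te^{N\omega'}$. For small $t$, we can choose $N\ge0$ such that
$$
C_1te^{N\omega'}=\min\{c_1,(\tau''-\tau')/(2k_1)\}.
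$$
Then $\widetilde Q=(\bar M+h)\,dk+\bar w_0\delta_0$ is a nonnegative measure, and Lemma A.5 gives
$$
\Big|\int P_{\mu,k}(y)\,\widetilde Q(dk)-P_0(y)\Big|\le Cte^{-N(1-\omega')}\rho^y\le Ct^{1/\omega'}\rho^y .
$$
Summing over $y$ shows that $\widetilde Q$ has mass $1+O(t^{1/\omega'})$. Let $Q_t$ be its normalization. The required inequality follows from (A.6). Finally, $\widetilde Q([1,\infty))\ge(\tau'+\tau'')/2-Ct$, so $Q_t([1,\infty))\ge\tau'$ for small $t$. $\square$

**The proof of Theorem 3.3.**

*(i) A packing.* Let $\delta>0$ and $\Delta=\delta\sqrt{2\log(8n)}$. We construct a $\delta$-separated set $V\subset\mathbb R^p$ such that $|V|\ge2$, $\log|V|\ge c_\nu nr^2$, and
$$
\|\mathrm Xv\|_\infty\le\Delta,\qquad\|\mathrm Xv\|_2^2\le4n\delta^2\qquad(v\in V). \tag{A.7}
$$
If $s=p=1$, take $V=\{\pm\delta\}$.

Otherwise put $s'=s-1$, and choose $s'$ disjoint blocks of size $L=\lfloor(p-1)/s'\rfloor\ge p^\nu/2$ in $\{2,\dots,p\}$. Consider the $(2L)^{s'}$ vectors with one entry $\pm\delta/\sqrt{s'}$ in each block and zeros elsewhere. By Hoeffding's and Markov's inequalities, each condition in (A.7) fails for at most a quarter of them.

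Among the vectors satisfying (A.7), start from a pair $\pm v$ and extend it to a maximal set $V$ whose members differ pairwise in at least $s'/2$ blocks. This set is $\delta$-separated. At most $2^{s'}(2L)^{s'/2}$ vectors differ from a given one in fewer than $s'/2$ blocks, so
$$
|V|\ge\max\{2,\tfrac12(L/2)^{s'/2}\}.
$$
This gives $\log|V|\ge c_\nu s\log(2p)$.

*(ii) Reduction to testing.* To each $v\in V$ we will attach a parameter $\theta_v=\eta_0e_1+v\in\Theta_s$ and a random dispersion vector that lies in $\mathcal K$ with probability $1-o(1)$. Let $\mathbb P_v$ be the resulting law of the sample. If $R_n<\delta/2$, then for large $n$ there are disjoint events $E_v$ with $\mathbb P_v(E_v)\ge0.8$. For any law $\mathbb P_0$, the Cauchy–Schwarz inequality gives
$$
0.64\le\{1+\chi^2(\mathbb P_v,\mathbb P_0)\}\,\mathbb P_0(E_v).
$$
Summing over $v$ gives $0.64|V|\le\max_v\{1+\chi^2(\mathbb P_v,\mathbb P_0)\}$. Since $0.64\cdot2^{0.9}>1$, we conclude that $R_n\ge\delta/2$ whenever
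$$
\max_v\log\{1+\chi^2(\mathbb P_v,\mathbb P_0)\}\le0.1\log|V|. \tag{A.8}
$$

*(iii) Part 1.* Take $\delta=cr$, $e^{\eta_0}=\bar\mu=\sqrt{\mu_-\mu_+}$, all $k_i=1$, and $\mathbb P_0=P_{\bar\mu,1}^{\otimes n}$. Since $r\le n^{-\nu/2}$, we have $\Delta\to0$, so $\theta_v\in\Theta_s$ for large $n$. For geometric laws, $\chi^2(P_{\bar\mu e^t,1},P_{\bar\mu,1})\le Ct^2$ when $|t|$ is small. By (A.7), the left side of (A.8) is at most $Cn\delta^2$. Thus (A.8) holds for small $c$.

*(iv) Part 2.* Take $\delta=r^{\omega+\varepsilon}$ and $\eta_0=\log\mu_-+\Delta$. Fix $\omega<\omega'<(\omega+\varepsilon)\wedge1$ and $\tau'\in(\tau,1)$. Since $r\le n^{-\nu/2}$, we have $\Delta=o(r^{\omega'})$. Under $\theta_v$ the $i$-th mean is $\mu_-e^{t_i}$, with $t_i=\Delta+X_i^\top v\in[0,2\Delta]$. So $\theta_v\in\Theta_s$ for large $n$.

Draw $k_i\sim Q_{t_i}$ independently, as in Lemma A.6. By Hoeffding's inequality, $k\in\mathcal K$ with probability at least $1-e^{-2n(\tau'-\tau)^2}$. With $\mathbb P_0=P_0^{\otimes n}$, the left side of (A.8) is at most $Cn\Delta^{2/\omega'}=o(nr^2)$. Hence (A.8) holds for large $n$.

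*(v) Part 3.* Let $Q$ be a probability measure with $Q([1,\infty))>\tau$ whose density is positive on $(0,\infty)$ and bounded below near zero. For bounded $h$ with $\int h\,dQ=0$ and small $|t|$, consider the joint law
$$
k\sim(1-th)\,dQ,\qquad Y\mid k\sim P_{e^t/2,k}.
$$
Its root density is smooth in $t$ and its Fisher information is continuous. So it is differentiable in quadratic mean, and the same holds for the marginal law $P_t$ of $Y$ (van der Vaart, 1998, Lemma 7.6 and Section 25.5.2). The marginal score at $t=0$ is $S(Y)-\mathrm E[h(k)\mid Y]$, where $S\in L^2(P_0)$ has mean zero and does not depend on $h$.

The functions $\mathrm E[h(k)\mid Y]$ are dense among the mean-zero functions in $L^2(P_0)$. Indeed, a mean-zero $\psi$ orthogonal to all of them has mean zero under $P_{1/2,k}$ for almost every $k$. By the proof of Theorem 3.1, either $\psi=0$ or $|\psi(y)|\ge cy$ for large $y$. The second case is impossible, because $\int k^{-1}dQ=\infty$ implies that $P_0$ has infinite variance.

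Given $\xi>0$, we can therefore choose $h$ so that the marginal score has norm at most $\xi$. At $t=1/(\xi\sqrt n)$,
$$
\mathrm{TV}(P_t^{\otimes n},P_0^{\otimes n})^2\le n\sum_y\big(\sqrt{P_t(y)}-\sqrt{P_0(y)}\big)^2\le\tfrac14+o(1).
$$
Under both laws $k\in\mathcal K$ with probability $1-o(1)$. If $R_n<t/2$, then as in (ii) there are two disjoint events with probabilities at least $0.8$ under the respective laws. This forces a total variation distance of at least $0.6$, a contradiction. Hence $\liminf\sqrt n\,R_n\ge1/(2\xi)$, and $\xi$ is arbitrary. $\square$

## References

Aeberhard, W. H., E. Cantoni and S. Heritier (2014). Robust inference in the negative binomial regression model with an application to falls data. *Biometrics* 70, 920–931.

Burridge, J., A. Kuznetsov, M. Kwaśnicki and A. E. Kyprianou (2014). New families of subordinators with explicit transition probability semigroup. arXiv:1402.1062.

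Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and G. Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*.

Gourieroux, C., A. Monfort and A. Trognon (1984). Pseudo maximum likelihood methods: applications to Poisson models. *Econometrica* 52, 701–720.

Huang, H.-H. (2026). Deep negative binomial autoregression for sparse spatio-temporal counts: estimation and predictive distribution bounds. arXiv:2611.29207.

Jensen, J. L. W. V. (1902). Sur une identité d'Abel et sur d'autres formules analogues. *Acta Mathematica* 26, 307–318.

Kendall, D. G. (1957). Some problems in the theory of dams. *Journal of the Royal Statistical Society B* 19.

Kobayashi, M. and K. Watanabe (2020). Unbiased estimation equation under $f$-separable Bregman distortion measures. *IEEE Information Theory Workshop*.

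Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Li, S., H. Wei and X. Lei (2021). Heterogeneous overdispersed count data regressions via double penalized estimations. arXiv:2110.03552.

Liang, Y. and H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*.

Loh, P.-L. and M. J. Wainwright (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

Mei, S., Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2747–2774.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. arXiv:1702.05574.

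van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, F. and Z. Xiao (2020). Consistency of $\ell_1$ penalized negative binomial regressions. arXiv:2002.07441.

Zhang, H. and J. Jia (2022). Elastic-net regularized high-dimensional negative binomial regression: consistency and weak signal detection. *Statistica Sinica* 32, 181–207.
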